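# On the residual empirical process of penalized least squares in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For general designs, limit theorems for the empirical distribution function of regression residuals require the number of fitted parameters to be a small power of the sample size $n$. We show that, for smooth error laws, the random fluctuations obey no such restriction. If each residual is weighted by one minus its leverage, then every least squares estimator with a convex penalty satisfies a Dvoretzky–Kiefer–Wolfowitz inequality around the mean. The errors must have Gaussian-type tails, but the dimension, design, sparsity and penalty level are arbitrary. For the LASSO, the centered process is asymptotically uniformly linear throughout the usual range of prediction consistency, without consistent variable selection. For least squares with $p_0$ regressors we find exact thresholds, allowing polynomial tails. The classical expansion holds if and only if $p_0=o(n^{1/2})$, whatever the design. If few leverages are close to one, the centered expansion holds if and only if $p_0=o(n)$, and the centered process remains tight when $p_0$ is proportional to $n$. These results extend the functional oracle property of the adaptive LASSO and yield confidence bands of oracle width at nearly linear sparsity.

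**Keywords:** Adaptive LASSO; Asymptotic uniform linearity; Functional oracle property; Leverage; Stein's identity; Weak convergence

## 1. Introduction

Suppose that we observe
$$y_i=x_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the nonrandom vectors $x_i$ are the rows of an $n\times p$ matrix $X$. The errors are iid with mean zero, distribution function $F$ and density $f$. Both $p$ and the number $p_0$ of nonzero coefficients may grow with $n$. An estimator $\widehat\beta$ has fitting errors $d_i=x_i^\top(\widehat\beta-\beta)$ and residuals $e_i=\epsilon_i-d_i$. Let $\widehat F_n$ and $F_n$ be the empirical distribution functions (edfs) of the residuals and of the errors. Inference on $F$ rests on the asymptotic uniform linearity (AUL) property
$$\sup_t\Big|\sqrt n\,\big(\widehat F_n(t)-F_n(t)\big)-f(t)\,n^{-1/2}\sum_i d_i\Big|=o_P(1).\tag{1.2}$$

Chatterjee, Gupta and Lahiri (2015), henceforth [CGL15], proved AUL for the adaptive LASSO (ALASSO) of Zou (2006). This estimator minimizes
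$$\sum_i(y_i-x_i^\top b)^2+\lambda_n\sum_j|b_j|/|\widetilde\beta_j|^\gamma,\tag{1.3}$$
where $\widetilde\beta$ is an initial estimator. They deduced a *functional oracle property*: the residual process has the same limit as that of least squares on the relevant variables. Their result allows $p\gg n$ but requires $p_0^3\log p_0=o(n)$, a restriction inherited from Chen and Lockhart (2001). Under conditions on the design, Portnoy (1986) and Mammen (1996) treated larger unpenalized models and found a bias of order $p/n$.

Sparse estimators, however, predict consistently as soon as $p_0\log p=o(n)$, and they are used well beyond that point. The question is how the residual process behaves in the rest of this range.

We answer it by separating the bias from the fluctuations. The central object is
$$\widetilde F_n(t)=\frac1n\sum_i(1-h_{ii})\,\mathbb 1(e_i\le t),\qquad h_{ii}=\frac{\partial(x_i^\top\widehat\beta)}{\partial y_i}.\tag{1.4}$$
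Theorem 1 shows that $\widetilde F_n$ concentrates uniformly around its mean at the rate of an iid sample, for every convex penalty and every design. Theorem 2 gives its AUL expansion when the fit is consistent and the selected model has complexity $o(n)$.

For least squares the weights are nonrandom and can be removed. Theorem 3 then gives necessary and sufficient growth rates for AUL, with and without centering. Theorem 4 transfers these to the ALASSO, and Corollary 1 removes the bias to give confidence bands for $F$.

The classical proofs of (1.2) take a supremum over the possible values of $\widehat\beta$, and that is where the dimension enters. We use instead the fact that $n\widetilde F_n(t)$ is the divergence of the Lipschitz vector field $\epsilon\mapsto(e_i\wedge t)_{i\le n}$. Stein's identity splits it into two terms. One is controlled by a change of variables and the other by Gaussian comparison, and neither bound involves $p$.

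Several other lines of work are related. Koul (2002) covers fixed $p$, and Tan et al. (2022) study covariate-weighted residual processes with diverging $p$. With normal errors, least squares residuals form a Gaussian vector, and its edf has been studied by Meester and Lockhart (1988) for block designs and by Delattre and Roquain (2016) under general weak correlation. For random designs with $p\asymp n$, the first-order behavior of residuals is described by El Karoui and Purdom (2018), Miolane and Montanari (2021) and Celentano et al. (2023).

Our tools also have precedents. Bellec and Zhang (2021) developed the identity of Stein (1981) into variance bounds for divergences under normal errors, including the size of the LASSO model. That corresponds to $t=\infty$ in (1.4). Lemma 1 is a finite-dimensional form of an argument known on Wiener space (Ramer, 1974; Üstünel and Zakai, 2000). The conditioning in Lemma 4 is one step of stochastic localization (Eldan, 2013). Lei et al. (2018) applied second-order Poincaré inequalities to fixed-design regression.

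Notation and conditions are collected in Section 2, and the results are stated in Section 3. Section 4 discusses their limits, and Section 5 contains the proofs.

## 2. Background and conditions

### 2.1. Notation and conventions

Throughout, $F$ is fixed and has mean zero, variance $\sigma^2$ and a finite fourth moment. We write $|\cdot|$ for the Euclidean norm, $\|A\|$ and $\|A\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. The supremum norm on $[-\infty,\infty]$ is $\|\cdot\|_\infty$. Scalar functions act on vectors coordinatewise, $\odot$ is the coordinatewise product, $\mathbf 1$ is the vector of ones and $\mathbf I$ is the identity matrix.

A *convex penalized estimator* minimizes $\frac12|y-Xb|^2+\mathcal P(b)$, where $\mathcal P$ is a nonrandom proper convex function and the minimum is attained for every $y$. If $\Psi(y)$ is the minimal value, then both $\Psi$ and $\frac12|y|^2-\Psi$ are convex. Hence the residual vector $e=\nabla\Psi(y)$ and the fit $X\widehat\beta$ are 1-Lipschitz in $y$. The Jacobian $H=(h_{ij})$ of the fit exists almost everywhere, and there it is symmetric with
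$$0\preceq H\preceq\mathbf I.\tag{2.1}$$
For the LASSO, $H$ is the projection onto the span of the active and unpenalized columns (Tibshirani and Taylor, 2012), so (1.4) is easy to compute.

Let $\mathcal S$ be the support of $\beta$ and $X_{\mathcal S}$ the corresponding columns. In results on the oracle estimator these columns are assumed to be linearly independent. Let $H_0$ be the projection onto their span, $\eta_n$ the smallest eigenvalue of $X_{\mathcal S}^\top X_{\mathcal S}/n$, and $\kappa_n=\min_{j\in\mathcal S}|\beta_j|$. The edf of the oracle residuals $(\mathbf I-H_0)\epsilon$ is $\widehat F_n^{\rm OR}$, and its mean is $\bar F_n$. For any estimator, put
$$\mathcal L_n(t)=\sqrt n\,\big(F_n(t)-F(t)\big)+f(t)\,n^{-1/2}\sum_i(d_i-Ed_i).$$

A sequence of processes is called *C-tight* if it is asymptotically tight in $L^\infty([-\infty,\infty])$ and asymptotically uniformly equicontinuous in probability for the metric $|\arctan s-\arctan t|$. Every subsequence then has a further subsequence that converges weakly to a process with continuous paths (van der Vaart and Wellner, 1996, Section 1.5).

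### 2.2. Conditions

Each result uses only some of the conditions below.

**(C.1)** $f=\exp(-V)$ on $\mathbb R$, where $V\in C^2$ and $|V''|\le L$ for a constant $L\ge1$.

**(C.2)** The function $Q=F^{-1}\circ\Phi$ is $L$-Lipschitz, where $\Phi$ is the standard normal distribution function.

**(C.3)** For some $\rho>0$, only $o(n^{1/2})$ diagonal entries of $H_0$ exceed $1-\rho$.

**(C.4)** The columns of $X$ have norm at most $\sqrt n$. With probability tending to one, $\max_j|\widetilde\beta_j-\beta_j|\le a_n$, where $a_n\le\kappa_n/2$. Moreover,
$$z_n\ll\kappa_n\sqrt{n\eta_n},\qquad \sqrt n\,z_na_n^\gamma\ll\lambda_n\ll n^{1/4}(\eta_n/p_0)^{1/2}\kappa_n^\gamma .$$
Here $z_n=p^{1/r}$ for some $r\ge4$ with $E|\epsilon_1|^r<\infty$. Under (C.2) one may take $z_n=\sqrt{\log 3p}$.

Condition (C.1) covers the logistic law and Student's $t$ laws. Condition (C.2) adds Gaussian-type tails, and it follows from (C.1) if $\liminf_{|x|\to\infty}V'(x)/x>0$. Both conditions hold for finite normal mixtures and skew-normal laws.

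Condition (C.3) is automatic when $p_0=o(n^{1/2})$, and it permits $p_0\asymp n$. Condition (C.4) serves only to make the ALASSO close to the oracle estimator. For example, suppose that (C.2) holds, $p$ grows polynomially, $\kappa_n\asymp\eta_n\asymp1$ and $a_n\asymp\sqrt{(\log p)/n}$. Then $\gamma=2$ and $\lambda_n=n^{-1/3}$ satisfy (C.4) for every $p_0\le n$.

For many designs, the weights in (1.4) are nearly equal however the variables are selected.

**Proposition 2.1.** *Suppose that the rows of $X$ are iid copies of an $L$-Lipschitz function of a standard normal vector, and that the eigenvalues of $Ex_1x_1^\top$ lie in $[1/L,L]$. Let $H^A$ be the projection onto the columns indexed by $A$. If $1\le k\le p$ and $k\log(3p/k)=o(n)$, then*
$$\max_{|A|\le k}\ \sum_i\big|H^A_{ii}-|A|/n\big|=O_P(\sqrt k).$$

## 3. Main results

### 3.1. A dimension-free inequality

**Theorem 1.** *Under (C.1) and (C.2), there is a constant $K$, depending only on $L$, such that for all $n$, $p$, $X$, $\beta$ and every convex penalized estimator,*
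$$P\big(\sqrt n\,\|\widetilde F_n-E\widetilde F_n\|_\infty>x\big)\le2\exp(-x^2/K),\qquad x>0.\tag{3.1}$$
*If $H$ is nonrandom and $\max_ih_{ii}\le1-\rho$ for some $\rho>0$, then (3.1) also holds for the ordinary edf $\widehat F_n$, with $K$ depending on $L$ and $\rho$.*

Up to the constant, (3.1) is the inequality of Dvoretzky et al. (1956) for independent observations. It covers the LASSO, the elastic net, and group, total variation and nuclear norm penalties. The estimator need not be consistent.

The weights cannot simply be omitted. Take least squares with $\mathbf I-H$ equal to $k^{-1}\mathbf 1\mathbf 1^\top$ on a block of $k$ observations and to the identity elsewhere, so that $p=k-1$. Those $k$ residuals coincide. Then $\widehat F_n$ has a jump of size $k/n$, while $E\widehat F_n$ is continuous, and so $\|\widehat F_n-E\widehat F_n\|_\infty\ge k/(2n)$. The same example shows that the order $n^{1/2}$ in (C.3) is sharp.

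### 3.2. Asymptotic uniform linearity under prediction consistency

**Theorem 2.** *Assume (C.1) and (C.2). Consider convex penalized estimators for which*

*(i) $|d|^2=o_P(n)$, and*

*(ii) with probability tending to one, the range of $H$ lies in one of $\exp(o(n))$ nonrandom subspaces whose largest dimension is $o(n)$.*

*Then*
$$\big\|\sqrt n\,(\widetilde F_n-E\widetilde F_n)-\mathcal L_n\big\|_\infty=o_P(1).\tag{3.2}$$
*If also $\sum_i|h_{ii}-n^{-1}\operatorname{tr}H|=o_P(\sqrt n)$, then (3.2) holds for the ordinary edf $\widehat F_n$, centered at $E\widetilde F_n/E\widetilde F_n(\infty)$.*

For the LASSO, let $\widehat s$ be the rank of $H$. Condition (ii) holds if $\widehat s\log(3p/\widehat s)=o_P(n)$. Under the usual eigenvalue conditions and choice of penalty, $|d|^2=O_P(p_0\log p)$ and $\widehat s=O_P(p_0)$ (Belloni and Chernozhukov, 2013). Theorem 2 therefore applies whenever $p_0\log p=o(n)$, with no lower bound on the nonzero coefficients.

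If $p=O(n)$, condition (i) alone suffices, for any design. Indeed, integration by parts gives $E\widehat s=E\sum_iV'(\epsilon_i)d_i=o(n)$. The condition in the last sentence of the theorem involves only observable quantities. Proposition 2.1 verifies it for a class of random designs, to which the theorem applies conditionally on $X$.

With an unpenalized intercept, $\sum_id_i=\sum_i\epsilon_i$. In that case $\mathcal L_n$ is exactly the process that arises for least squares with an intercept and a fixed number of regressors.

### 3.3. Exact thresholds for least squares

The next result concerns ordinary least squares with $p_0$ regressors and the ordinary edf. Put $\mathcal Z_n=\sqrt n\,(\widehat F_n^{\rm OR}-\bar F_n)$, and define $\mathcal L_n$ with $d=H_0\epsilon$.

**Theorem 3.** *Assume (C.1).*

*(a) For every design, $\|\bar F_n-F\|_\infty\asymp p_0/n$, with constants depending only on $F$. For every sequence of designs, (1.2) holds if and only if $p_0=o(n^{1/2})$.*

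*(b) Under (C.3), $\mathcal Z_n$ is C-tight, and*
$$\|\mathcal Z_n-\mathcal L_n\|_\infty=o_P(1)\quad\text{if and only if}\quad p_0=o(n).$$

*(c) Assume (C.2) and (C.3), and that $Q''$ is bounded. Suppose that $H_0\mathbf 1=\mathbf 1$ and $n^{-1}\sum_i\|P(e_i\le\cdot)-\bar F_n\|_\infty\to0$. Then every weak limit point of $\mathcal Z_n$ is a centered Gaussian process.*

[CGL15] regard the exponent $1/3$ as optimal for general designs, citing an example of Chen and Lockhart (2001). The theorem in the latter paper covers a large class of estimators. Part (a) shows that, under (C.1), the exponent for least squares itself is $1/2$.

Between $n^{1/2}$ and $n$, only the centering changes. When $p_0\asymp n$ the linear expansion fails, but the fluctuations remain of order $n^{-1/2}$. Part (c) applies in this last regime, for example to balanced layouts in which all residuals have the same law.

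### 3.4. Functional oracle property and confidence bands

Let $\mathcal Z_\infty$ be the limit process of [CGL15]. With $M(t)=E\epsilon_1\mathbb 1(\epsilon_1\le t)$, it is the centered Gaussian process with covariance
$$F(s\wedge t)-F(s)F(t)+c_\infty^2\big\{\sigma^2f(s)f(t)+M(s)f(t)+M(t)f(s)\big\}.$$
We use the assumption
$$n^{-1}\mathbf 1^\top H_0\mathbf 1\to c_\infty^2,\qquad\max_i|(H_0\mathbf 1)_i|=o(\sqrt n),\tag{3.3}$$
which holds with $c_\infty=1$ if $H_0\mathbf 1=\mathbf 1$.

**Theorem 4.** *Under (C.1), (C.3) and (C.4), the ALASSO has support $\mathcal S$ with probability tending to one, and its residual edf satisfies*
$$\sqrt n\,\|\widehat F_n-\widehat F_n^{\rm OR}\|_\infty=o_P(1).$$
*If also $p_0=o(n)$ and (3.3) holds, then $\sqrt n\,(\widehat F_n-\bar F_n)\to^w\mathcal Z_\infty$. When $p_0=o(n^{1/2})$, one may replace $\bar F_n$ by $F$.*

Beyond $n^{1/2}$, the bias can be removed by extrapolation, in the spirit of Cook and Stefanski (1994). Refit the selected variables by least squares. Let $(h_{ij})$ be the hat matrix of this fit, $e_i$ its residuals and $h_*=\max_ih_{ii}$. Let $\check F_n$ be the edf of the values $e_i/(1-h_{ii})$.

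Fix an integer $k\ge2$. Let $\zeta$ have the law of
$$h_*^{-1/2}(1-h_{ii})^{-1}\sum_{j\ne i}h_{ij}\epsilon_j,$$
where the hat matrix is held fixed and $i$ is uniformly distributed. Define $w_0,\dots,w_{k-1}$ by
$$\sum_{l=0}^{k-1}w_l\,E(l+\zeta)^r=\mathbb 1(r=0),\qquad r=0,\dots,k-1.\tag{3.4}$$
These weights are known polynomials in the cumulants of $F$ of orders $2,\dots,k-1$. Estimate the cumulants successively by equating $n^{-1}\sum_ie_i^r$ to its expectation, and call the resulting weights $\widehat w_l$. Put
$$F_n^*(t)=\sum_l\widehat w_l\,\check F_n\big(t+l\sqrt{h_*}\big).$$

**Corollary 1.** *Assume (C.1), (C.4) and (3.3). Suppose that $F$ has $k$ bounded derivatives, $E|\epsilon_1|^{2k}<\infty$, and $\max_i(H_0)_{ii}=o(n^{-1/k})$. Then $\sqrt n\,(F_n^*-F)\to^w\mathcal Z_\infty$. In particular, if $q_\alpha$ is the $\alpha$-quantile of $\|\mathcal Z_\infty\|_\infty$, or a consistent estimator of it, then*
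$$P\big(\|F_n^*-F\|_\infty\le q_\alpha/\sqrt n\big)\to\alpha .$$

When the leverages are $O(p_0/n)$, the band is valid for $p_0=o(n^{1-1/k})$. It has the same width as the band for a fixed number of regressors.

## 4. Conclusion

A growing number of fitted parameters affects the residual process in two stages. Its mean moves on the $n^{-1/2}$ scale once there are about $n^{1/2}$ parameters. Its fluctuations keep their oracle form until the complexity of the fit is comparable to $n$. With leverage weights, they never exceed the order $n^{-1/2}$.

The results have three limits. Condition (C.1) is stronger than the bounded derivative of $f$ assumed by Chen and Lockhart (2001), and it excludes errors with bounded support. Theorems 1 and 2 require a nonrandom penalty, so the data-dependent ALASSO is reached only through (C.4). Finally, for the LASSO the center $E\widetilde F_n$ depends on $\beta$, and we do not estimate it.

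## 5. Proofs

Constants $K$ may change from line to line. They never depend on $n$, $p$, $X$, $\beta$, $\mathcal P$ or the moment order $q$. The Efron–Stein, Sudakov–Fernique and Gaussian concentration inequalities are used as in Boucheron et al. (2013).

We also need the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). Let $Z,Z^*$ be independent standard normal vectors. If $G$ is a locally Lipschitz vector-valued map of polynomial growth and $\Theta$ is convex and nonnegative, then
$$E\,\Theta\big(G(Z)-EG(Z)\big)\le E\,\Theta\big(\tfrac\pi2\nabla G(Z)Z^*\big).\tag{5.1}$$
Under (C.2) we may write $\epsilon_i=Q(Z_i)$. For real-valued $G$ it follows that
$$\operatorname{Var}G(\epsilon)\le KE|\nabla G(\epsilon)|^2,\qquad \|G(\epsilon)-EG(\epsilon)\|_q\le K\sqrt q\,\operatorname{Lip}(G).\tag{5.2}$$

Under (C.1), $f(x+z)\ge f(x)\exp\{-V'(x)z-Lz^2/2\}$. Integrating over $z$ gives
$$f\le K\exp\{-(V')^2/(2L)\}.\tag{5.3}$$
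Thus $f$ and $f'$ are bounded, $f(\pm\infty)=0$, and $(f'')^2\le Kf$.

If $\xi_n$ is C-tight and $\int\xi_n\psi=o_P(1)$ for every $\psi\in C_c^\infty(\mathbb R)$, then $\|\xi_n\|_\infty=o_P(1)$, because every limit point vanishes. For such $\psi$ we put $g(x)=\int_x^\infty\psi$ and $\bar g=Eg'(\epsilon_1)$, so that
$$\int\mathbb 1(x\le t)\psi(t)\,dt=g(x),\qquad\int f\psi=-\bar g.\tag{5.4}$$

**Proof of Proposition 2.1.** There are $\exp(o(n))$ sets $A$ with $|A|\le k$, and the rows of $X$ are sub-Gaussian. By Theorem 5.39 of Vershynin (2012) and a union bound, with probability tending to one every $X_A$ has smallest singular value at least $\sqrt n/K$.

Fix $A$, and let $\mathcal G$ be the set of $n\times|A|$ matrices with this property. Write $P_B$ for the projection onto the columns of $B$. For $B,C\in\mathcal G$,
$$P_B-P_C=P_B(\mathbf I-P_C)-(\mathbf I-P_B)P_C,\qquad(\mathbf I-P_C)P_B=(\mathbf I-P_C)(B-C)B^+ .$$
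Hence $\|P_B-P_C\|_{\rm HS}\le Kn^{-1/2}\|B-C\|_{\rm HS}$. Since $P_B-P_C$ has rank at most $2k$, the functions
$$s_i(B)=(P_B)_{ii}^{1/2},\qquad U(B)=\sum_i\big|(P_B)_{ii}-|A|/n\big|$$
are Lipschitz on $\mathcal G$, with constants $K/\sqrt n$ and $K\sqrt{k/n}$. Extend them to all matrices by McShane's formula, which respects permutations of the rows.

The variables $s_i(X_A)$ have a common mean $\mu$ and variances at most $K/n$. So for large $n$, with probability above $1/2$, both $X_A\in\mathcal G$ and $|s-\mu\mathbf 1|\le K$. On that event $|s|^2=|A|$, and
$$U\le2\sum_i|s_i^2-\mu^2|\le2|s-\mu\mathbf 1|\,|s+\mu\mathbf 1|\le K\sqrt k.$$
Concentration around the median now gives $P(U>K\sqrt k)\le2\exp(-n/K)$. A union bound over $A$ completes the proof. ∎

In the next two lemmas the errors are independent, and the law of each satisfies (C.1) and (C.2), with functions $V_i$ and $Q_i$. They need not be centered or identically distributed. Put $\ell_i=V_i'(\epsilon_i)$. These variables have mean zero and are uniformly sub-Gaussian.

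**Lemma 1.** *Let $u=u(\epsilon)$ be an $M$-Lipschitz map of $\mathbb R^n$ into itself. Put*
$$D=\operatorname{div}u-\ell^\top u,\qquad W=\|\nabla u\|_{\rm HS}^2+L|u|^2/2.$$
*Then $ED=0$, and $\|D\|_q\le3(q\|W\|_q)^{1/2}+4Mq$ for all $q\ge1$.*

**Proof.** Integration by parts gives $ED=0$. For $|z|\le1/(2M)$, the map $x\mapsto x+zu(x)$ is a bi-Lipschitz bijection of $\mathbb R^n$. A change of variables therefore gives
$$E\Big[\det(\mathbf I+z\nabla u)\exp\Big\{\sum_i\big(V_i(\epsilon_i)-V_i(\epsilon_i+zu_i)\big)\Big\}\Big]=1.$$
If $\|B\|\le1/2$, then $|\operatorname{tr}B^j|\le2^{2-j}\|B\|_{\rm HS}^2$ for $j\ge2$. The logarithmic series then yields $\log\det(\mathbf I+B)\ge\operatorname{tr}B-\|B\|_{\rm HS}^2$. Together with $V_i''\le L$, this shows that
$$E\exp(zD-z^2W)\le1 .$$
Using both signs, we get $\|(z|D|-z^2W)_+\|_q\le2q$ for $0<z\le1/(2M)$. Hence $\|D\|_q\le2q/z+z\|W\|_q$. Take $z=\min\{1/(2M),(q/\|W\|_q)^{1/2}\}$. ∎

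**Lemma 2.** *Let $e=e(\epsilon)$ be an $L$-Lipschitz map of $\mathbb R^n$ into itself with Jacobian $J$, and let $c_i\in[0,L]$ be constants. Suppose that $\sum_jJ_{ij}^2\le LJ_{ii}$ almost everywhere whenever $c_i>0$. Define*
$$T(I)=\sum_ic_iJ_{ii}\mathbb 1(e_i\in I),\qquad\xi_n(t)=n^{-1/2}(T-ET)\big((-\infty,t]\big).$$

*(a) For all $q\ge1$, $\big\|\sup_t|\xi_n(t)|\big\|_q\le K\sqrt q$, where $K$ depends only on $L$.*

*(b) Suppose that $L$ is fixed, $E|e|^2=O(n)$, and $N=\#\{i:c_i>0,\ c_iJ_{ii}<\rho\}=o_P(n)$ for some $\rho>0$. Then $\xi_n$ is C-tight. When $N=0$, this holds uniformly over all models with given $L$, $\rho$ and bound on $E|e|^2/n$.*

**Proof.** The measure $T$ is positive and $T(\mathbb R)\le L^2n$. So in (a) it suffices to treat $4\le q\le n$.

*Step 1: decomposition.* Put $m_i=Ee_i$. By (5.2), $\|e_i-m_i\|_4\le K$, and
$$\big\|\,|\ell|+|e-m|\,\big\|_q\le K\sqrt n.\tag{5.5}$$
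For an interval $I=(s,t]$, possibly infinite, define
$$u_i(I)=c_i\int_{m_i}^{e_i}\mathbb 1_I(x)\,dx .$$
The field $u(I)$ is $L^2$-Lipschitz. The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Therefore, almost everywhere,
$$\nabla u(I)=\operatorname{diag}\big(c_i\mathbb 1(e_i\in I)\big)J,\qquad\operatorname{div}u(I)=T(I),\qquad\|\nabla u(I)\|_{\rm HS}^2\le L^2T(I).$$
Write $T(I)=D(I)+R(I)$, where $R(I)=\ell^\top u(I)$. Both terms are additive in $I$, and $ED(I)=0$.

Introduce the random measures
$$\Lambda(I)=\sum_i|e_i-m_i|\,|u_i(I)|,\qquad\nu(I)=\Lambda(I)+\sum_{i:c_i>0}\ell_i^2\,\mathbb 1(e_i\in I),$$
and the nonrandom measure
$$\mu(I)=\int_Id\Phi+n^{-1}E\{T(I)+\Lambda(I)\}.$$
We have $|u(I)|^2\le L\Lambda(I)$, $\nu(\mathbb R)\le|\ell|^2+L|e-m|^2$ and $1\le\mu(\mathbb R)\le K$. Since $ET(I)=ER(I)$ and $|u_i(I)|\le L(t-s)$, we also have
$$\mu\big((s,t]\big)\le K(t-s).\tag{5.6}$$
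Let $\Pi_k$ be the partition of $\mathbb R$ into $2^k$ intervals of equal $\mu$-mass. These partitions are nested. Fix $k_0\le k_1$, and call a union of consecutive cells of $\Pi_{k_1}$ a grid interval.

*Step 2: the term $R$.* Differentiation gives
$$\partial_jR(I)=V_j''(\epsilon_j)u_j(I)+\sum_ic_i\ell_i\mathbb 1(e_i\in I)J_{ij},$$
so that $|\nabla R(I)|^2\le K\nu(I)$. Given $Z$, the set function
$$I\mapsto\sum_j\partial_jR(I)\,Q_j'(Z_j)Z_j^*$$
is additive, centered and Gaussian, with variance at most $K\nu(I)$.

Compare it, by the Sudakov–Fernique inequality, with a Brownian motion run on the clock $K\nu$. The maximum of its absolute value over the grid intervals in a cell $C$ then has conditional mean at most $K\nu(C)^{1/2}$. By Gaussian concentration, this maximum has conditional $L^q$ norm at most $K(q\nu(C))^{1/2}$. Thus (5.1) yields
$$\Big\|\max_{C\in\Pi_{k_0}}\ \max_{\text{grid }I\subset C}|R(I)-ER(I)|\Big\|_q\le K\sqrt q\,\Big(\sum_{C\in\Pi_{k_0}}E\nu(C)^{q/2}\Big)^{1/q}.\tag{5.7}$$
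For a single interval, (5.1) and (5.5) give $\|R(I)-ER(I)\|_q\le K\sqrt{qn}$.

*Step 3: the term $D$.* The function $|u(I)|$ is Lipschitz, so (5.2) gives $\|\,|u(I)|^2\|_q\le K(n\mu(I)+q)$. Lemma 1, with the crude bound $T(I)\le Kn$, gives $\|D(I)\|_q\le K\sqrt{qn}$. Combining these bounds with the last line of Step 2,
$$\big\|T(I)+|u(I)|^2\big\|_q\le K\big(n\mu(I)+\sqrt{qn}\big).\tag{5.8}$$
A second application of Lemma 1 now improves the bound on $D$ to
$$\|D(I)\|_q\le K\sqrt q\,\big(n\mu(I)+\sqrt{qn}\big)^{1/2}.\tag{5.9}$$

*Step 4: chaining.* Let $\Omega_k$ be the supremum of $|T(I)-ET(I)|$ over intervals contained in a cell of $\Pi_k$. An interval in a cell of $\Pi_{k_0}$ lies between two grid intervals in that cell which differ by at most two cells of $\Pi_{k_1}$. Since $T$ is positive, passing to grid intervals costs at most $Kn2^{-k_1}$.

Each such grid interval is a disjoint union of at most two cells from each $\Pi_k$, $k_0\le k\le k_1$. Hence (5.7) and (5.9) give
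$$\|\Omega_{k_0}\|_q\le Kn2^{-k_1}+K\sqrt q\sum_{k=k_0}^{k_1}2^{k/q}\big(n2^{-k}+\sqrt{qn}\big)^{1/2}+K\sqrt q\,\Big(\sum_{C\in\Pi_{k_0}}E\nu(C)^{q/2}\Big)^{1/q}.\tag{5.10}$$
Take $k_0=0$ and $2^{k_1}\asymp\sqrt{n/q}$. Then $\sqrt{qn}\le Kn2^{-k}$ throughout the sum. As $q\ge4$, each of the three terms is at most $K\sqrt{qn}$. This proves (a).

*Step 5: equicontinuity.* In (5.10) take $q=4$, $k_0=k$ fixed and $2^{k_1}\asymp n^{3/5}$. Then
$$n^{-1/2}\|\Omega_k\|_4\le K\Big\{2^{-k/4}+n^{-1/10}+\Big(n^{-2}E\big[\nu(\mathbb R)\max_{C\in\Pi_k}\nu(C)\big]\Big)^{1/4}\Big\}.$$
By the Cauchy–Schwarz inequality,
$$\nu(C)\le|e-m|\,|u(C)|+\Big(\sum_i\ell_i^4\Big)^{1/2}\big(N+T(C)/\rho\big)^{1/2}.$$
By (5.8), the maximum of $T(C)+|u(C)|^2$ over $C\in\Pi_k$ has $L^4$ norm at most $K2^{k/4}(n2^{-k}+\sqrt n)$. So $\max_C\nu(C)/n\to0$ in probability as $n\to\infty$ and then $k\to\infty$. The variables $(\nu(\mathbb R)/n)^2$ are uniformly integrable by (5.5). It follows that
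$$\lim_{k\to\infty}\limsup_{n\to\infty}n^{-1/2}\|\Omega_k\|_4=0.$$

It remains to compare $\mu$ with the metric on $[-\infty,\infty]$. The $i$th term of $\Lambda$ charges $\{|t|>r\}$ only if $|e_i|\vee|m_i|>r$. The Cauchy–Schwarz and Markov inequalities, with $E|e|^2=O(n)$, therefore give $\mu(\{|t|>r\})=O(1/r)$ uniformly in $n$.

Together with (5.6), this shows that for each $k$, every interval that is short enough in the arctan metric has $\mu$-mass below $2^{-k}$. Such an interval meets at most two cells of $\Pi_k$, which proves (b). When $N=0$, all these bounds depend only on the stated constants. ∎

**Proof of Theorem 1.** Here $J=\mathbf I-H$, and (2.1) gives $\sum_jJ_{ij}^2\le J_{ii}$. Apply Lemma 2(a) with $c_i=1$. The resulting moment bounds are equivalent to (3.1). For nonrandom $H$, take $c_i=1/(1-h_{ii})$ and enlarge $L$. ∎

**Proof of Theorem 2.** Since $|d|$ is 1-Lipschitz, (i) and (5.2) give $E|d|^4=o(n^2)$. By (ii) and $0\le\operatorname{tr}H\le n$, we have $\|\operatorname{tr}H\|_2=o(n)$. At most $2\operatorname{tr}H$ leverages exceed $1/2$, so Lemma 2(b) applies. Also $\operatorname{Var}(\mathbf 1^\top d)\le Kn$, so $\mathcal L_n$ is C-tight.

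By (5.4), it now suffices to show that
$$Y=\sum_i\{(1-h_{ii})g(e_i)-g(\epsilon_i)+\bar g\,d_i\}$$
has variance $o(n)$. Let $\Gamma'=g$ and $u=\Gamma(e)-\Gamma(\epsilon)$. Then $Y=D+R$, where $D$ is as in Lemma 1 and $R=\ell^\top u+\bar g\,\mathbf 1^\top d$.

We have $|u|\le K|d|$ and
$$\nabla u=\operatorname{diag}\big(g(e)-g(\epsilon)\big)-\operatorname{diag}\big(g(e)\big)H.$$
Thus $W\le K(|d|^2+\operatorname{tr}H)$, and Lemma 1 gives $ED^2=o(n)$.

Next,
$$\nabla R=V''(\epsilon)\odot u+(\mathbf I-H)\big\{(g(e)-g(\epsilon))\odot\ell\big\}-Hv,\qquad v_i=g(\epsilon_i)\ell_i-\bar g.$$
The first term has mean square $o(n)$. As $g$ is bounded and Lipschitz, the second has mean square at most $K(nE|d|^2)^{1/2}=o(n)$.

For the third term, the $v_i$ are iid and sub-Gaussian, and they are centered by integration by parts. For a fixed projection $\Pi$, a net argument gives $P\{|\Pi v|^2>K(\operatorname{rank}\Pi+x)\}\le\exp(-x)$. By (ii), (2.1) and a union bound, $|Hv|^2=o_P(n)$. Since $|Hv|^2\le|v|^2$ and $|v|^2/n$ is uniformly integrable, $E|Hv|^2=o(n)$. Now (5.2) gives $\operatorname{Var}R=o(n)$, and (3.2) follows.

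For the last claim, put $\bar h=n^{-1}\operatorname{tr}H$. The extra hypothesis gives $\|\widetilde F_n-(1-\bar h)\widehat F_n\|_\infty=o_P(n^{-1/2})$. At $t=\infty$, (3.2) says that $\bar h-E\bar h=o_P(n^{-1/2})$. It remains to divide by $1-E\bar h=E\widetilde F_n(\infty)$, which tends to one. ∎

The next two lemmas treat linear residuals without (C.2). The errors are again iid with law $F$. Let $e=A\epsilon$ and $d=\epsilon-e$, where $A$ is nonrandom and $\|A\|\le M$.

**Lemma 3.** *(a) Let $Y=Y(\epsilon)$ be twice continuously differentiable and square integrable. Let $B_j$ be the supremum of $|\partial_j^2Y|$ as the $j$th argument moves from $0$ to $\epsilon_j$. Then*
$$\operatorname{Var}Y\le K\Big\{E|\nabla Y|^2+\sum_jE\big[(1+\epsilon_j^4)B_j^2\big]\Big\}.$$

*(b) Suppose that $g\in C^2$, $|g'(x)|\le M(1+|x|)$ and $|g''|\le M$. For any index set $G$, we have $n^{-1}\operatorname{Var}\sum_{i\in G}g(e_i)\le K$. This quantity tends to zero, uniformly in $n$, $A$ and $G$, along any sequence of such $g$ for which $g'$ and $g''$ tend to zero locally uniformly.*

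*(c) If $\|\mathbf I-A\|_{\rm HS}^2=o(n)$ and $g'\in C_c^\infty$, then $Y_g=\sum_i\{g(e_i)-g(\epsilon_i)+\bar g\,d_i\}$ has variance $o(n)$.*

**Proof.** (a) Let a superscript $j$ mean that $\epsilon_j$ is replaced by $0$. The Efron–Stein inequality gives $\operatorname{Var}Y\le\sum_jE|Y-Y^j|^2$. By Taylor's formula,
$$|Y-Y^j|\le|\epsilon_j|\,|(\partial_jY)^j|+\epsilon_j^2B_j,\qquad|(\partial_jY)^j|\le|\partial_jY|+|\epsilon_j|B_j.$$
Use the independence of $\epsilon_j$ and $(\partial_jY)^j$ in the first bound, and then apply the second.

(b) Here $|\nabla Y|^2\le M^2\sum_i|g'(e_i)|^2$, and
$$B_j\le\sum_iA_{ij}^2\sup\{|g''(x)|:|x|\le|e_i|+M|\epsilon_j|\}\le M^3.$$
Since $\max_iEe_i^4\le K$ and $E\epsilon_1^4<\infty$, both claims follow from (a) by uniform integrability.

(c) We have
$$\nabla Y_g=A^\top\{g'(e)-g'(\epsilon)\}-(\mathbf I-A)^\top\{g'(\epsilon)-\bar g\mathbf 1\},$$
so $E|\nabla Y_g|^2\le K\|\mathbf I-A\|_{\rm HS}^2$. Let $\alpha_j$ be the norm of the $j$th column of $\mathbf I-A$. From $\partial_j^2Y_g=\sum_iA_{ij}^2g''(e_i)-g''(\epsilon_j)$ we get
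$$B_j\le K\min\{1,\ \alpha_j(1+|\epsilon_j|)+|d_j|\}.$$
Hence $\sum_jEB_j^2=o(n)$. The $B_j$ are bounded, so truncating $\epsilon_j^4$ gives $\sum_jE\epsilon_j^4B_j^2=o(n)$ as well. ∎

**Lemma 4.** *Assume (C.1), and suppose that $A_{ii}\ge\rho>0$ for all but $o(n^{1/2})$ indices. Then $\sqrt n\,(\widehat F_n-E\widehat F_n)$ is C-tight. If also $\|\mathbf I-A\|_{\rm HS}^2=o(n)$, this process differs from $\mathcal L_n$ by $o_P(1)$, uniformly in $t$.*

**Proof.** The second claim follows from the first, (5.4) and Lemma 3(c). For the first claim we may discard the indices outside $G=\{i:A_{ii}\ge\rho\}$. Put $T(t)=\sum_{i\in G}\mathbb 1(e_i\le t)$.

Let $U_i$ be $\epsilon_i$ plus an independent $N(0,1/(2L))$ variable. Given $U$, the errors are independent, with densities proportional to $\exp\{-V(x)-L(x-U_i)^2\}$. The negative logarithms of these densities have second derivatives in $[L,3L]$. By the contraction theorem of Caffarelli (2000), each conditional law is an increasing $L^{-1/2}$-Lipschitz image of $N(0,1)$.

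Apply Lemma 2(b) conditionally on $U$, with $c_i=1/A_{ii}$ on $G$, $c_i=0$ elsewhere, and a larger constant $L$. Here $N=0$ and $E(|e|^2\mid U)=O_P(n)$. Hence $n^{-1/2}\{T-E(T\mid U)\}$ is C-tight.

It remains to treat $\xi=n^{-1/2}\{E(T\mid U)-ET\}$. This is the distribution function of a signed measure of total mass zero. With $\iota=\sqrt{-1}$, the Fourier transform of that measure is
$$\phi(v)=n^{-1/2}\{E(Y_v\mid U)-EY_v\},\qquad Y_v=\sum_{i\in G}\exp(\iota ve_i).$$

*High frequencies.* Let $C$ be $A$ with its diagonal set to zero. Put $\chi_i=E\{\exp(\iota vA_{ii}\epsilon_i)\mid U_i\}$ for $i\in G$, and $\chi_i=0$ otherwise. By conditional independence, $Y_v$ may be replaced in the definition of $\phi$ by
$$Y^*=\sum_i\chi_i\exp\{\iota v(C\epsilon)_i\}.$$
Apply the Efron–Stein inequality to the independent pairs $(\epsilon_j,U_j)$, removing the $j$th pair by setting $\epsilon_j=\chi_j=0$. The derivative $\partial Y^*/\partial\epsilon_j$ does not involve $\chi_j$. The second derivative is bounded by $b_j=v^2\sum_iC_{ij}^2|\chi_i|$, which is independent of $\epsilon_j$. The proof of Lemma 3(a) therefore gives
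$$\operatorname{Var}Y^*\le KE\{|\chi|^2+|\nabla_\epsilon Y^*|^2+|b|^2\}\le K(1+v^4)E|\chi|^2.$$
The last step uses $\|C\|\le2M$ and the fact that the matrix $(C_{ij}^2)$ has bounded row and column sums.

By (5.3), the conditional densities and their second derivatives are uniformly bounded in $L^2(\mathbb R)$. Plancherel's theorem and $A_{ii}\ge\rho$ give $\int(1+v^4)|\chi_i|^2dv\le K$. Consequently $E\int|\phi|^2\le K$, and
$$E\int_{|v|>r}|\phi(v)/v|\,dv\le Kr^{-1/2}.\tag{5.11}$$

*Bounded frequencies.* Apply Lemma 3(b) to the functions $g_v(x)=\{\exp(\iota vx)-1\}/v$ and to their differences. It shows that $v\mapsto\phi(v)/v$ is bounded and equicontinuous as a map from $[-r,r]$ to $L^2(P)$, uniformly in $n$.

Together with (5.11), this shows that $\phi(v)/v$ can be approximated in $L^1(P\otimes dv)$, uniformly in $n$, by step functions with finitely many fixed steps and $O_P(1)$ coefficients. Fourier inversion gives
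$$\xi(t)=\frac{\iota}{2\pi}\int\exp(-\iota vt)\,\frac{\phi(v)}v\,dv.$$
So $\xi$ is approximated in expected supremum norm by finite combinations of fixed continuous functions vanishing at $\pm\infty$, with $O_P(1)$ coefficients. Hence $\xi$ is C-tight. ∎

**Proof of Theorem 3.** Write $H_0=(h_{ij})$ and take $A=\mathbf I-H_0$. Then $\sum_jh_{ij}^2=h_{ii}$ and $\|\mathbf I-A\|_{\rm HS}^2=p_0$. Lemma 4 gives the tightness and the sufficiency in (b).

*Upper bound on the bias.* At most $2p_0$ leverages exceed $1/2$. For the other indices,
$$P(e_i\le t)=EF\Big(\frac{t+\sum_{j\ne i}h_{ij}\epsilon_j}{1-h_{ii}}\Big)=F\Big(\frac t{1-h_{ii}}\Big)+O(h_{ii})=F(t)+O(h_{ii}),$$
uniformly in $t$. Here we used the boundedness of $f'$ and of $xf(x)$. The latter follows from $f^2\le2\|f'\|_\infty\min(F,1-F)$ and Chebyshev's inequality. Averaging over $i$ gives $\|\bar F_n-F\|_\infty\le Kp_0/n$.

*Lower bound on the bias.* Let $\theta\in C_c^\infty$ equal one on $[-1,1]$. Put $g_r(x)=x^2\theta(x/r)$ and $\tau_r(x)=x^2-g_r(x)$. Then $\tau_r$ vanishes on $[-r,r]$, $|\tau_r'(x)|\le K|x|$ and $|\tau_r''|\le K$. By Taylor's formula,
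$$|E\tau_r(e_i)-E\tau_r(\epsilon_i)|\le h_{ii}\,|E\epsilon_1\tau_r'(\epsilon_1)|+KE\big[d_i^2\,\mathbb 1(|\epsilon_i|+|d_i|>r)\big].$$
Since $Ed_i^4\le Kh_{ii}^2$, the right side is at most $\sigma^2h_{ii}/2$ for some $r$ depending only on $F$. As $Ee_i^2=\sigma^2(1-h_{ii})$, we obtain
$$EY_{g_r}=n\int g_r\,d(\bar F_n-F)\le-\sigma^2p_0/2.\tag{5.12}$$
Integration by parts now gives $\|\bar F_n-F\|_\infty\ge p_0/(Kn)$.

*The equivalence in (a).* If $p_0=o(n^{1/2})$, then (C.3) holds, and (1.2) follows from Lemma 4 and the upper bound on the bias. Conversely, (1.2) implies $Y_{g_r}=o_P(\sqrt n)$. By Lemma 3(b), $\operatorname{Var}Y_{g_r}=O(n)$, so (5.12) forces $p_0=O(\sqrt n)$. Then Lemma 3(c) gives $\operatorname{Var}Y_{g_r}=o(n)$, and (5.12) forces $p_0=o(\sqrt n)$.

*Necessity in (b).* If $\|\mathcal Z_n-\mathcal L_n\|_\infty=o_P(1)$, then $Y_{g_r}-EY_{g_r}=o_P(\sqrt n)$ for every $r$. By Lemma 3(b) and $E\tau_r'(\epsilon_1)\to0$, we have $\sup_nn^{-1}\operatorname{Var}Y_{\tau_r}\to0$ as $r\to\infty$. Since $Y_{g_r}+Y_{\tau_r}=-\epsilon^\top H_0\epsilon$, it follows that
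$$n^{-1/2}(\epsilon^\top H_0\epsilon-\sigma^2p_0)=o_P(1).$$
The squares of these variables are uniformly integrable. Indeed, replacing the errors by bounded centered approximations that are close in $L^4$ changes them by a uniformly small amount in $L^2$. For bounded errors, their fourth moments are bounded by the Hanson–Wright inequality. Hence $\operatorname{Var}(\epsilon^\top H_0\epsilon)=o(n)$. But
$$\operatorname{Var}(\epsilon^\top H_0\epsilon)=\operatorname{Var}(\epsilon_1^2)\sum_ih_{ii}^2+2\sigma^4\sum_{i\ne j}h_{ij}^2\ge p_0/K,$$
so $p_0=o(n)$.

*Part (c).* Let $Y=\sum_ig(e_i)$, with $g$ as in (5.4). When $Q'$ and $Q''$ are bounded, Theorem 2.2 of Chatterjee (2009) bounds the total variation distance between $Y$ and a normal variable with the same mean and variance by
$$\frac K{\operatorname{Var}Y}\Big\{\Big(E\sum_j|\partial_jY|^4\Big)^{1/2}+\big(E|\nabla Y|^4\big)^{1/4}\big(E\|\nabla^2Y\|^4\big)^{1/4}\Big\}.$$
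Here $|\nabla Y|\le K\sqrt n$ and $\|\nabla^2Y\|\le K$. Each $\partial_jY$ is $K$-Lipschitz, so (5.2) gives $E\sum_j|\partial_jY|^4\le K(n+|E\nabla Y|^4)$. Because $H_0\mathbf 1=\mathbf 1$,
$$|E\nabla Y|^2\le\sum_i\Big|Eg'(e_i)-\int g'\,d\bar F_n\Big|^2=o(n).$$
The distance is therefore $o(n)/\operatorname{Var}Y$.

Along any subsequence on which $n^{-1}\operatorname{Var}Y$ converges, $\int\mathcal Z_n\psi$ thus has a centered normal limit, possibly degenerate. Every limit point of $\mathcal Z_n$ has continuous paths, so letting $\psi$ approximate finite combinations of point masses shows that it is a centered Gaussian process. ∎

**Proof of Theorem 4.** Work on the event in (C.4). Put $s_j=\operatorname{sgn}(\beta_j)|\widetilde\beta_j|^{-\gamma}$ for $j\in\mathcal S$. Let $b$ vanish off $\mathcal S$, with
$$b_{\mathcal S}=(X_{\mathcal S}^\top X_{\mathcal S})^{-1}(X_{\mathcal S}^\top y-\lambda_ns/2).$$
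Then $y-Xb=(\mathbf I-H_0)\epsilon+\Delta$, where
$$|\Delta|\le\frac{\lambda_n\sqrt{p_0}\,(2/\kappa_n)^\gamma}{2\sqrt{n\eta_n}}=o(n^{-1/4}).$$
The maximum of $p$ linear forms in $\epsilon$, each with a coefficient vector of norm at most one, is $O_P(z_n)$. Therefore
$$\max_{j\in\mathcal S}|b_j-\beta_j|=O_P\big(z_n/\sqrt{n\eta_n}\big)=o_P(\kappa_n),$$
$$\max_{j\notin\mathcal S}|X_j^\top(y-Xb)|=O_P(\sqrt n\,z_n)=o_P(\lambda_na_n^{-\gamma}).$$
With probability tending to one, $b$ has the signs of $\beta$ and satisfies the optimality conditions of (1.3), strictly off $\mathcal S$. As $X_{\mathcal S}$ has full rank, $b$ is then the unique ALASSO solution.

For any $\delta>0$,
$$n|\widehat F_n(t)-\widehat F_n^{\rm OR}(t)|\le n|\Delta|^2/\delta^2+\#\big\{i:|((\mathbf I-H_0)\epsilon)_i-t|\le\delta/\sqrt n\big\}.$$
The first term is $o(\sqrt n)$. By (C.3), all but $o(\sqrt n)$ oracle residuals have densities bounded by $\|f\|_\infty/\rho$. By the equicontinuity of $\mathcal Z_n$, the second term is thus at most $K\delta\sqrt n+o_P(\sqrt n)$, uniformly in $t$. Letting $\delta\to0$ proves the approximation.

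Under (3.3), the Lindeberg theorem and tightness give $\mathcal L_n\to^w\mathcal Z_\infty$. The covariance has the stated form because $|H_0\mathbf 1|^2=\mathbf 1^\top H_0\mathbf 1$. The remaining claims follow from Theorem 3. ∎

**Proof of Corollary 1.** By Theorem 4 we may take the selected hat matrix to be $H_0$. Apply Lemma 4 with $A=\operatorname{diag}(1-h_{ii})^{-1}(\mathbf I-H_0)$. We have $\|\mathbf I-A\|_{\rm HS}^2\le Knh_*$ and $|(A-\mathbf I+H_0)^\top\mathbf 1|\le Kh_*\sqrt n$. Hence
$$\sqrt n\,(\check F_n-E\check F_n)\to^w\mathcal Z_\infty,\qquad E\check F_n(t)=EF\big(t+\sqrt{h_*}\,\zeta\big).\tag{5.13}$$
Rosenthal's inequality gives $E|\zeta|^k\le K$.

The matrix of the system (3.4) is a fixed Vandermonde matrix multiplied by a unitriangular matrix whose entries are multiples of the moments of $\zeta$. So each $w_l$ is a polynomial in the cumulants of $F$, with bounded coefficients.

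For $2\le r<k$, the mean of $n^{-1}\sum_ie_i^r$ is the sum of two terms. The first is the $r$th cumulant times $n^{-1}\sum_{i,j}\{(\mathbf I-H_0)_{ij}\}^r$, and this factor tends to one. The second is a polynomial in lower cumulants with bounded coefficients. By Lemma 3(a), the variance of $n^{-1}\sum_ie_i^r$ is $O(1/n)$. By induction on $r$, the estimated cumulants are $\sqrt n$-consistent. Thus $\widehat w_l-w_l=O_P(n^{-1/2})$, and $\sum_l\widehat w_l=1$.

By equicontinuity in (5.13), uniformly in $t$,
$$\sum_l\widehat w_l\sqrt n\,(\check F_n-E\check F_n)\big(t+l\sqrt{h_*}\big)=\sqrt n\,(\check F_n-E\check F_n)(t)+o_P(1).$$
Taylor's formula and (3.4) give, again uniformly in $t$,
$$\sum_l\widehat w_l\,EF\big(t+\sqrt{h_*}\,(l+\zeta)\big)-F(t)=O_P\big(\sqrt{h_*/n}+h_*^{k/2}\big)=o_P(n^{-1/2}).$$
These two displays prove the weak convergence. The coverage statement follows because the supremum norm of a nonzero centered continuous Gaussian process has a continuous distribution function. ∎
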